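\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\st}{subject\;to}
\DeclareMathOperator{\minimize}{minimize}
\DeclareMathOperator{\maximize}{maximize}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Start}{Start}
\DeclareMathOperator{\Stop}{Stop}

\begin{document}
\begin{frontmatter}

\title{Steepest-Edge Pivoting on Continuous Knapsack Problems Is Exponential with Two Constraints and PSPACE-Complete with Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the primal simplex method on linear programs with $n$ bounded variables and a fixed number of knapsack equations.
With one constraint, a nondegenerate run of the steepest-edge rule has at most $n(n-1)/2$ pivots.
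With two constraints, the Euclidean steepest-edge rule can take $2^{\Omega(n)}$ pivots.
With four constraints and all variables in $[0,1]$, it is PSPACE-complete to decide whether the steepest-edge or the greatest-improvement rule visits a given vertex.
This hardness, and an exponential lower bound, hold for every rule that approximates either choice within a factor $2^{\mathrm{poly}(n)}$.
For Dantzig's rule and general upper bounds, one constraint suffices for PSPACE-completeness.
We then derive lower bounds for the primal active-set method on rank-one quadratic knapsack problems.
All lower bounds assume exact arithmetic and a prescribed starting point, and use data of polynomial encoding length.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The continuous knapsack problem with $m$ constraints asks to
\begin{equation}\label{eqn:LP}
\begin{aligned}
\maximize\quad & c^\top x,\\
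\st\quad & Ax=b,\\
& 0\le x\le u,
\end{aligned}
\end{equation}
where $A$ is an $m\times n$ matrix of rank $m$, with entries of either sign, and $m$ is a constant.
A close relative is the rank-one quadratic knapsack problem
\begin{equation}\label{eqn:R1}
\min\left\{\tfrac12(q^\top x)^2-c^\top x \;:\; a^\top x=b,\ 0\le x\le u\right\},
\end{equation}
which becomes \eqref{eqn:LP} with $m=2$ once $q^\top x$ is fixed.
Its bounded version, in which $a^\top x=b$ is dropped, corresponds to $m=1$.

Special-purpose algorithms solve these problems quickly.
Brucker \cite{brucker} gives a linear-time algorithm for the separable quadratic knapsack problem.
Zemel \cite{zemel}, and Megiddo and Tamir \cite{mt}, obtain linear time for linear and separable convex quadratic problems with a fixed number of coupling constraints.
Sharkey et al.\ \cite{sharkey} solve a class containing \eqref{eqn:R1} in $O(n^2\log n)$ time.
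Monabbati \cite{monabbati} shows that a greedy filling solves the bounded version, builds a two-phase method for \eqref{eqn:R1} on this structure, and compares it with a general solver.
This comparison suggests asking whether general-purpose pivoting methods also profit from so simple a structure.
There is reason to expect so. Problem \eqref{eqn:LP} has at most $\binom nm$ bases, and without the upper bounds every strictly improving edge path would have polynomial length.

For general linear programs, Klee and Minty \cite{km} prove that Dantzig's rule can take exponentially many pivots.
Jeroslow \cite{jeroslow} does the same for the greatest-improvement rule, and Goldfarb and Sit \cite{gs} for the steepest-edge rule.
Black \cite{black} extends the last result to arbitrary norms, and Disser and Mosis \cite{dm} treat combinations of rules.
Adler et al.\ \cite{apr} conjecture that deciding whether a given basis is visited is PSPACE-complete for essentially all classical rules, including steepest edge and greatest improvement. They also ask for a proof that covers a large class of rules.
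Disser and Skutella \cite{ds} obtain NP-hardness results for Dantzig's rule, and Fearnley and Savani \cite{fs} prove PSPACE-completeness for it.
In all these lower bounds the number of constraints grows with the instance.
For $m=1$, Black and Steiner \cite{bs} show that finding a \emph{shortest} pivot sequence is NP-hard.
We know of no published superpolynomial lower bound for steepest edge or greatest improvement with $m$ fixed.

In this paper, we show that these rules do not profit from a fixed number of constraints, and we find the exact number at which steepest edge becomes exponential.
In section~\ref{sec:one} we bound its nondegenerate runs by $\binom n2$ pivots for $m=1$.
In section~\ref{sec:two} we give instances with $m=2$ on which the Euclidean rule takes at least $2^{(n-3)/5}-1$ pivots.
In section~\ref{sec:four} we prove the conjecture of \cite{apr} for steepest edge and greatest improvement, with $m=4$ and the starting vertex given in the input.
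One construction covers all rules that approximate these two, including randomized and history-dependent mixtures.
In section~\ref{sec:qp} we prove PSPACE-completeness of Dantzig's rule for $m=1$, and pass to the active-set method for \eqref{eqn:R1} and its bounded version.
The lower bounds for $m=1,2$ rely on the scaling of the variables. For $m=4$ all variables lie in $[0,1]$.

\section{Pivot structure of the one-constraint version}\label{sec:one}

We use the bounded-variable primal simplex method \cite{dantzig} in exact arithmetic.
A vertex of \eqref{eqn:LP} is \emph{nondegenerate} if $m$ variables, the basic ones, lie strictly between their bounds. A run is nondegenerate if all its vertices are.
Moving a nonbasic variable off its bound, and adjusting the basic ones, defines an edge direction $\Delta x$ with \emph{gain} $c^\top\Delta x$.
A \emph{pivot} follows an edge of positive gain to its other end, where the entering variable itself may be the one that reaches a bound.

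Dantzig's rule maximizes the gain per unit of the entering variable.
The $\ell_p$-steepest-edge rule maximizes the \emph{slope} $c^\top\Delta x/\|\Delta x\|_p$.
The greatest-improvement rule maximizes the \emph{improvement}, that is, the increase of the objective along the whole edge.

Let $m=1$, with constraint $a^\top x=b$ and all $a_i\ne0$. Replacing $x_i$ by $u_i-x_i$ where necessary, we assume $a>0$.
We regard variable $i$ as an \emph{item} with \emph{ratio} $\rho_i=c_i/a_i$, \emph{capacity} $w_i=a_iu_i$ and \emph{content} $s_i=a_ix_i$.
At a nondegenerate vertex, which we call a \emph{state}, one item $j$ is \emph{split} and every other item is empty or full.
Item $k$ is \emph{eligible} if it is empty and $\rho_k>\rho_j$, or full and $\rho_k<\rho_j$.

The pivot, or \emph{move}, with $k$ transfers content between $j$ and $k$, toward the larger ratio, until one of them reaches a bound.
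We call that one the \emph{last item} of the new state. It is not eligible there.
If it is $k$, we say that $k$ \emph{flips}. Otherwise $k$ becomes the split item.

Call a pair $(i,k)$ \emph{open} if $\rho_i<\rho_k$, $i$ is not empty, and $k$ is not full. Fix $p\in[1,\infty]$ and put
\[
d(i,k)=\|(1/a_i,1/a_k)\|_p,\qquad \theta(i,k)=(\rho_k-\rho_i)/d(i,k).
\]
Let $\phi_i$ be the largest slope $\theta$ of an open pair containing $i$, or $0$ if there is none.
The possible moves are the open pairs containing $j$, so a steepest move has slope $\phi_j$.

\begin{lem}\label{lem:open}
If a steepest move opens a pair, then the slope of that pair is smaller than the value of $\phi$ that either member had before the move.
\end{lem}
\begin{proof}
For distinct $i,j,k$ we have $d(j,i)\le 1/a_j+1/a_i\le d(j,k)+d(k,i)$.
The first inequality is strict if $p>1$, and the second if $p<\infty$.

By symmetry, suppose that the move fills an empty item $k$ from $j$.
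A newly opened pair has the form $(k,i)$ with $i$ empty and $\rho_i>\rho_k$. Then $(j,i)$ was open, and
\[
\theta(j,k)\ge\theta(j,i)>\frac{(\rho_k-\rho_j)+(\rho_i-\rho_k)}{d(j,k)+d(k,i)}\ge\min\{\theta(j,k),\theta(k,i)\}.
\]
Hence $\theta(k,i)<\theta(j,i)$. Finally, $\theta(j,i)\le\phi_i$ and $\theta(j,i)\le\theta(j,k)\le\phi_k$.
\end{proof}

\begin{thm}\label{thm:one}
If $m=1$ and all $a_i\neq0$, then a nondegenerate run of the $\ell_p$-steepest-edge rule has at most $\binom n2$ pivots.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:open} no $\phi_i$ ever increases, and a pair that attains some $\phi_i$ is never reopened after it closes.
Every move closes such a pair.
If $j$ reaches a bound, the pair just used closes, and it attained $\phi_j$.
If $k$ flips, all pairs containing $k$ that were open close, including one that attained $\phi_k$.
\end{proof}

\section{The two-constraint version}\label{sec:two}

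In this section, slopes are Euclidean.
We use a second constraint to switch between two ways of measuring the length of a move.
The constraint has two slack variables, one with a negligible share of the length and one that dominates it.

\subsection{The instance}

Given $K\ge1$, let $n=5K+3$ and
\[
H=16n,\quad \Omega=H^{2K+3},\quad \Theta=\Omega^2,\quad \tau_+=\Theta^{3K+1},\quad \kappa=\tau_+^{-3},\quad \nu=4n/\Omega .
\]
There is an item $R_0$, and there are five items on each level $t=1,\dots,K$, as listed in Table~\ref{tbl:two}.

\begin{table}[ht]
\caption{Items of the two-constraint instance.}\label{tbl:two}
\centering
\begin{tabular}{lllll}\toprule
Item & Ratio $\rho$ & Coefficient $\alpha$ & Weight $\tau$ & Capacity $w$\\\midrule
$R_0$ & $0$ & $0$ & $\kappa$ & $1+1/\Omega$\\
$R_t$ & $t$ & $H^{2t}$ & $\Theta^{3t}$ & $2m_t$\\
$G_t$ & $3-4t$ & $H^{2t+1}$ & $1$ & $e_t$\\
$F_t$ & $2-4t$ & $H^{2t}-\kappa$ & $\kappa$ & $3$\\
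$L_t^-$ & $1-4t$ & $H^{2t}-\Omega$ & $\Theta^{3t-1}$ & $m_t$\\
$L_t^+$ & $-4t$ & $H^{2t}+\Omega$ & $\Theta^{3t-2}$ & $m_t$\\\bottomrule
\end{tabular}
\end{table}

Let $J_t$ consist of $R_0$ and all $G_r,F_r,L_r^\pm$ with $r<t$.
Write $\bar w_i=w_i$, except that $\bar w_{R_0}=1$. Define recursively $M_t=\sum_{i\in J_t}\bar w_i$ and
\begin{equation}\label{eqn:et}
e_t=\frac{1+\kappa+\sum_{i\in J_t}(H^{2t}-\alpha_i)\bar w_i}{H^{2t+1}-H^{2t}},\qquad 2m_t=M_t+e_t+2 .
\end{equation}
The terms $\pm\Omega$ cancel in the sum, so $1\le (H-1)e_t\le M_t+1$.
Also $M_1=1$, and $M_t=4m_{t-1}+1$ for $t\ge2$. Consequently
\begin{equation}\label{eqn:ebounds}
m_t>1,\qquad e_t>1/\Omega,\qquad e_1<1,\qquad e_t<m_{t-1}\quad(t\ge2).
\end{equation}
The problem is to
\begin{equation}\label{eqn:two}
\begin{aligned}
\maximize\quad & \textstyle\sum_i\rho_is_i+\nu y_+,\\
\st\quad & \textstyle\sum_is_i=1/\Omega+2\sum_tm_t,\\
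& \textstyle\sum_i\alpha_is_i-y_++y_-=1+2\sum_tm_tH^{2t},\\
& 0\le s\le w,\qquad 0\le y_\pm\le\bar y .
\end{aligned}
\end{equation}
The second equation determines $Y=y_+-y_-$ from $s$. We take $\bar y=1+\max_{0\le s\le w}|Y|$.
The $n$ variables given to the simplex method are $\tau_is_i$, $\tau_+y_+$ and $y_-/\Theta$, so lengths are measured with these weights.
All data have polynomial encoding length.

A level is \emph{fresh} if $L_t^\pm$ are full and $R_t$ is empty. It is \emph{spent} if $L_t^\pm$ are empty and $R_t$ is full.
At a \emph{counter vertex} every level is fresh or spent, all $F_t$ and $G_t$ are empty, $y_+=0$, and the basic variables are $s_{R_0}=1/\Omega$ and $y_-=1$.

\subsection{The run}

\begin{lem}\label{lem:choice}
Suppose that $y_-$ and an item $j$ are basic, and $y_+=0$.
Let $k$ minimize $\max\{\tau_j,\tau_k\}$ over the eligible items, and let it be the only minimizer with the largest $|\rho_k-\rho_j|$.
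If $\tau_k\ne\tau_j$, then $k$ defines the unique steepest edge.
\end{lem}
\begin{proof}
A unit transfer between $j$ and an eligible $i$ has gain $|\rho_i-\rho_j|\in\{1,\dots,n-1\}$.
Its length is $\|(\tau_j,\tau_i,(\alpha_i-\alpha_j)/\Theta)\|_2\ge\max\{\tau_j,\tau_i\}$.
Distinct weights differ by a factor of at least $\Theta$, and $|\alpha_i-\alpha_j|/\Theta\le3/\Omega$.
Since $\tau_k\ne\tau_j$, their maximum is at least $1$, and the length for $i=k$ is less than $(1+1/n)\max\{\tau_j,\tau_k\}$.
So $k$ beats every other item.
Its slope exceeds $1/(2\Theta^{3K})$, while that of $y_+$ is at most $\nu/\tau_+$.
\end{proof}

\begin{lem}\label{lem:stage}
Let $t$ be the lowest fresh level at a counter vertex.
Then steepest-edge pivots lead, through nondegenerate vertices, to the counter vertex where level $t$ is spent, the lower levels are fresh, and the higher levels are unchanged.
\end{lem}
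\begin{proof}
We write $R,F,G$ for $R_t,F_t,G_t$.
For a nonbasic item $i$, put $\sigma_i=1$ if it is empty and $\sigma_i=-1$ if it is full.

\emph{Step 1: filling the lower levels.}
As long as $Y<0$, Lemma~\ref{lem:choice} gives the following moves.
Item $L_t^+$ enters, fills $R_0$, and then fills $G_1,F_1,L_1^-,L_1^+,G_2,\dots$ in this order.
It runs out when $F_1$ holds $(1-e_1)/2$ if $t=1$, and when $L_{t-1}^-$ holds $(1+e_t)/2$ if $t\ge2$.
By \eqref{eqn:ebounds} this content is strictly between the bounds.
The lightest eligible item is then $L_t^-$, which continues the filling.
By \eqref{eqn:et} it runs out when $J_t$ and $G$ are full and $F$ holds $2$, and at that point $Y=-\kappa$.

We check that $Y<0$ throughout.
While $L_t^+$ is the source, $Y$ decreases.
Until $G$ is reached, $Y+1$ is at most the sum over $i$ of $\alpha_i-H^{2t}$ times the amount received by $i$.
This sum is nonpositive, because each $L_r^-$ is filled before $L_r^+$.
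While $L_t^-$ fills $G$ or $F$, the value $Y$ increases toward $-\kappa$.

\emph{Step 2: $y_+$ enters.}
By Lemma~\ref{lem:choice}, $R$ enters. After one unit has passed from $F$ to $R$, the variable $y_-$ reaches $0$ and the basis is $\{F,R\}$.
Put $D=\rho_R-\rho_F$. Along the edge of an item $i$, with $\Delta s_i=\sigma_i$, we have
\[
\Delta s_R=-\sigma_i(\alpha_i-\alpha_F)/\kappa,\qquad \text{gain}=D\,\Delta s_R+\sigma_i(\rho_i-\rho_F).
\]
Here $|\alpha_i-\alpha_F|\ge1$, so the gain is negative if $\Delta s_R<0$.
The term $\sigma_i(\rho_i-\rho_F)$ is positive only for $R_r$ and $L_r^\pm$ on fresh levels $r>t$.
For $R_r$ we have $\Delta s_R<0$, and for $L_r^\pm$ we have $|\alpha_i-\alpha_F|\ge\Omega/2$.
The length is at least $\tau_R|\Delta s_R|$, so every item has slope at most $(D+\kappa\nu/2)/\tau_R$.

The edge of $y_-$ leads back to the previous vertex. The edge of $y_+$ has slope
\[
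\frac{D+\kappa\nu}{\|(\tau_R,\kappa,\kappa\tau_+)\|_2}\ge\frac{(D+\kappa\nu)(1-\kappa^2\tau_+^2)}{\tau_R}\ge\frac{D+\kappa\nu-n\kappa/\tau_+}{\tau_R}>\frac{D+\kappa\nu/2}{\tau_R}.
\]
Thus $y_+$ enters. The transfer continues until $F$ is empty, and then $y_+=\kappa$.

\emph{Step 3: emptying the lower levels, except for their $L$-items.}
The basis is $\{R,y_+\}$. Item $i$ has gain $\sigma_i(\rho_i-\rho_R)+\nu\sigma_i(\alpha_i-\alpha_R)$.
This is negative for $F$ and for the items emptied earlier in this step.
For $i\ne F$ the length lies between $\tau_+|\alpha_i-\alpha_R|$ and twice that number.
So $\tau_+$ times the slope is
\begin{itemize}
\item at least $1/(2H^{2t})$ for each full item among $R_0$ and $R_r,F_r,G_r$ with $r<t$;
\item between $1/(4H^{2t+1})$ and $2n/H^{2t+1}$ for $G$, whose gain lies in $[1/2,n]$;
\item at most $2n/H^{2t+2}+\nu\le3n/H^{2t+2}$ for all $L$-items, all items of higher levels, and $y_-$.
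\end{itemize}
Since $H=16n$, the three groups are strictly ordered.
The items of the first group flip, each increasing $y_+$, and leave room $e_t-1/\Omega>0$ in $R$.
Then $G$ enters.
If this transfer filled $R$, we would have $Y=-1+\alpha_G/\Omega<0$.
Hence $y_+$ reaches $0$ first, and the basis becomes $\{G,R\}$.

\emph{Step 4: $y_-$ returns.}
Now put $D=\rho_R-\rho_G$. The edge of $y_+$ leads back. The edge of $y_-$ has slope at least
\[
D/\sqrt{\tau_R^2+2}\ge(D-n/\tau_R^2)/\tau_R .
\]
Along the edge of an item $i$ we have $0<|\Delta s_R|=|\alpha_i-\alpha_G|/(\alpha_G-\alpha_R)\le2\Omega$, and the gain is $D\,\Delta s_R+\sigma_i(\rho_i-\rho_G)$.
There are three cases.
\begin{itemize}
\item If $\sigma_i(\rho_i-\rho_G)\le-1$, the slope is at most $(D-1/(2\Omega))/\tau_R$.
\item If $i$ was emptied in Step 3, then $\alpha_i<\alpha_R<\alpha_G$. Content passes from $R$ to both $i$ and $G$, so the gain is negative.
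\item Otherwise $i$ is $R_r$ or $L_r^\pm$ on a fresh level $r>t$. Then $\tau_i\ge\Theta\tau_R$, and the slope is at most $3n\Omega/(\Theta\tau_R)<1/(2\tau_R)$.
\end{itemize}
Thus $y_-$ enters, $R$ becomes full, and $G$ keeps $1/\Omega$.
By Lemma~\ref{lem:choice}, $R_0$ enters next and takes this amount. We have reached the stated counter vertex.
\end{proof}

\begin{thm}\label{thm:two}
For $n=5K+3$ there is an instance of \eqref{eqn:LP} with $m=2$ and polynomial encoding length, and a starting vertex, such that the Euclidean steepest-edge rule takes at least $2^K-1$ pivots.
\end{thm}
\begin{proof}
Start \eqref{eqn:two} with all levels fresh, and read fresh as $1$ and spent as $0$.
Lemma~\ref{lem:stage} decreases the resulting $K$-digit binary number by one.
\end{proof}

\section{The four-constraint version}\label{sec:four}

We consider two decision problems for a pivot rule. In both, the input contains an instance and a starting vertex.
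The \emph{path problem} asks whether a given vertex is visited.
The \emph{output problem} asks whether a given variable is at its upper bound in the returned solution.

\begin{defn}
Let $\Gamma\ge1$ be an integer. A pivot is \emph{$\Gamma$-greedy} if its improvement, or its $\ell_p$-slope for some $p\in[1,\infty]$, is at least $1/\Gamma$ times the largest one at the current vertex.
\end{defn}

The reduction has two phases.
We first make a one-constraint knapsack evaluate a quantified formula under an artificial priority rule.
We then add three constraints that force all $\Gamma$-greedy pivots to follow that rule.

\subsection{A knapsack that evaluates formulas}

Given an integer $T$ and integers $v_t\ge1$ and $0\le g_t\le v_t$ for $t=1,\dots,K$, define
\begin{equation}\label{eqn:f}
f_0(z)=\begin{cases}1,&z\ge0,\\0,&z<0,\end{cases}\qquad
f_t(z)=f_{t-1}\bigl(z-v_tf_{t-1}(z-g_t)\bigr).
\end{equation}
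The next lemma restates the known hardness of quantified subset sum \cite{travers}.

\begin{lem}\label{lem:qbf}
Deciding whether $f_K(T)=1$ is PSPACE-hard.
\end{lem}
\begin{proof}
Truth of a quantified formula with three literals per clause is PSPACE-complete \cite{sm}.
Give each clause two new innermost existential bits, and require its literals and these bits to sum to $3$.
Multiply these equations by distinct powers of $10$ and add them. The result is one equivalent equation.
Drop the variables with coefficient zero, and complement those with a negative coefficient.
We obtain $\sum_{t=2}^Kv_t\chi_t=T$ with $v_t\ge1$, where $\chi_2$ is the innermost bit and $\chi_K$ the outermost.

Put $g_1=1$ and $v_1=|T|+1$. For an integer $z\le T$ we then have $f_1(z)=1$ if and only if $z=0$.
For $t\ge2$, put $g_t=0$ if $\chi_t$ is universal and $g_t=v_t$ if it is existential.
Then $f_t(z)$ is the conjunction, respectively the disjunction, of $f_{t-1}(z)$ and $f_{t-1}(z-v_t)$.
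\end{proof}

The notation of section~\ref{sec:two} is no longer needed.
Let $U=|T|+2\sum_tv_t+1$, and let $0\le\delta\le1/2$ be a parameter.
Table~\ref{tbl:machine} lists $n=6K+11$ items on levels $0,\dots,K+1$.
There, $M_t$ is the total capacity of the set $S_t$ of items on levels at most $t$, and
\[
\mu_0=4U,\qquad \mu_t=2M_{t-1}+3U,\qquad g_{K+1}=0 .
\]
We make one exception to the table. Items $N_{K+1},V_{K+1},Q_{K+1}$ have ratios $1,1,2$ and capacities $E-3,2,2$, where $E=4U+T-\sum_tv_t>9$.
By induction, $M_t-\mu_t\ge14U$ for $t\le K$.

\begin{table}[ht]
\caption{Items on level $0$ (left) and on levels $t\ge1$ (right).}\label{tbl:machine}
\centering
\begin{tabular}{lll@{\qquad\qquad}lll}\toprule
Item & Ratio & Capacity & Item & Ratio & Capacity\\\midrule
$C$ & $-1$ & $4U-1/2$ & $P_t$ & $2t+1$ & $M_{t-1}+U-\mu_{t-1}$\\
$C'$ & $-1$ & $1/4$ & $N_t$ & $2t+1$ & $2U$\\
$D_1$ & $-\delta$ & $5U$ & $V_t$ & $2t+1$ & $v_t$\\
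$D_0$ & $0$ & $5U$ & $Q_t$ & $2t+2$ & $M_{t-1}$\\
$A_0$ & $-2$ & $5U$ & $A_t$ & $-t-2$ & $M_{t-1}+2U$\\
 & & & $B_t$ & $-t-2$ & $M_{t-1}+2U+g_t$\\\bottomrule
\end{tabular}
\end{table}

We assign ranks $1,2,\dots$ level by level, in the order of the table, except that $D_1,D_0$ share a rank, and so do $V_t,Q_t$.
A \emph{candidate} is an eligible item, excluding $D_{1-e}$ when $D_e$ is split.
A run is \emph{admissible} if it moves with a candidate of least rank as long as there is a candidate, and breaks the following four ties as shown:
\begin{equation}\label{eqn:ties}
\begin{array}{l|cccc}
\text{split item} & A_0 & C & D_1 & D_0\\
\text{last item} & C' & A_0 & N_t & N_t\\\hline
\text{choice} & D_1\text{ over }D_0 & D_0\text{ over }D_1 & V_t\text{ over }Q_t & Q_t\text{ over }V_t
\end{array}
\end{equation}
Other ties may be broken arbitrarily.
Initially $A_{K+1}$ holds $b=M_K+U+T$, all other items are empty, and we declare $B_{K+1}$ to be the last item.
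All contents that occur are multiples of $1/4$.

\begin{lem}\label{lem:machine}
Every admissible run has the following properties.
\begin{enumerate}[(i)]
\item It is nondegenerate, has at least $2^K$ moves, and ends with no eligible item.
\item Its final state and last item depend only on the data and on $f_K(T)$, and are given explicitly below. Item $N_{K+1}$ ends full if and only if $f_K(T)=0$.
\item An item $V_t$ exchanges content only with $A$-, $B$- and $D$-items, and with $P$- and $Q$-items of larger ratio.
\end{enumerate}
\end{lem}
\begin{proof}
For $0\le t\le K$, let $Z_t$ be the set of integers in $[T-\sum_{r>t}v_r,\,T]$. For $z\in Z_t$ we define two kinds of states, with no condition on the items outside $S_t$.
\begin{itemize}
\item In $\Start_t(z)$, item $A_t$ is split, $B_t$ is full if $t\ge1$, and the rest of $S_t$ is empty. The total content of $S_t$ is $\mu_t+z$.
\item In $\Stop_t(z,e)$, item $D_e$ is split and holds $4U+z-\sum_{r\le t}v_r\in(3U,5U)$. All $P_r,N_r,V_r,Q_r$ with $r\le t$ are full, and the rest of $S_t$ is empty.
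\end{itemize}
In $\Start_t(z)$, item $A_t$ holds $4U+z$ if $t=0$ and $M_{t-1}+U+z-g_t$ otherwise. This is strictly between its bounds.
In $\Stop_t(z,e)$ there is no candidate in $S_t$.

\emph{Claim 1. Let $1\le t\le K+1$ and $z\in Z_{t-1}$. Suppose that $S_{t-1}$ and $P_t$ are empty, and that $A_t$ or $B_t$ is split with content $M_{t-1}+U+z$. Then the run empties this item, fills $P_t$, and reaches $\Start_{t-1}(z)$. No other item outside $S_{t-1}$ moves.}

All items of $S_{t-1}$ are eligible, and they flip one after another.
Then $P_t$ takes the remaining $U+z$ and becomes split.
The items of $S_{t-1}$ are now eligible again, and are emptied into $P_t$ in order of rank until $P_t$ is full.
This leaves $\mu_{t-1}+z$ in the items of largest rank, namely $A_{t-1}$ and, if $t\ge2$, $B_{t-1}$. That is $\Start_{t-1}(z)$.

\emph{Claim 2. Let $t\le K$ and $z\in Z_t$. From $\Start_t(z)$ the run reaches $\Stop_t(z,f_t(z))$ after at least $2^t$ moves, all within $S_t$.}

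Let $t=0$. The first move is with $C$.
If $z<0$, then $C$ becomes split, and by \eqref{eqn:ties} its content passes to $D_0$.
If $z\ge0$, then $C$ and $C'$ flip and $A_0$ keeps $z+1/4$.
By \eqref{eqn:ties} this passes to $D_1$, and then $C$ and $C'$ flip into $D_1$.

Let $t\ge1$, and write $M=M_{t-1}$ and $e=f_{t-1}(z-g_t)$.
By Claim 1 and induction, the run reaches $\Stop_{t-1}(z-g_t,e)$ with $P_t$ full and $A_t$ empty.
Next $N_t$ flips, leaving more than $U$ in $D_e$.
By \eqref{eqn:ties}, $V_t$ now flips if and only if $e=1$.
In both cases $Q_t$ then empties $D_e$ and becomes split.

Put $y=z-g_t-ev_t$, so that $|y|<U$.
The items of $S_{t-1}$, together with $P_t$ and $Q_t$, hold $M-U+y<M$.
So the full items of $S_{t-1}$, and then $P_t$, flip into $Q_t$.
The move with $N_t$ fills $Q_t$, and $N_t$ becomes split with content $U+y$.

Items $P_t$ and $V_t$ have the same ratio as $N_t$, so $B_t$ is now the only eligible item of $S_t$.
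It gives $U-y$ to $N_t$ and becomes split with content $M+U+(z-ev_t)$.
By Claim 1, induction and \eqref{eqn:f}, the run reaches $\Stop_{t-1}(z-ev_t,f_t(z))$.
If $e=0$, then $V_t$ flips at this point. In both cases we obtain $\Stop_t(z,f_t(z))$, and we used the induction hypothesis twice.

The two claims take the initial state to $\Stop_K(T,e)$ with $e=f_K(T)$, where $P_{K+1}$ is full and $D_e$ holds $E$.
Write $N,V,Q$ for the items of level $K+1$. First $N$ flips, leaving $3$ in $D_e$.
If $e=0$, then $Q$ flips and $V$ takes the remaining unit, so $V$ is split and $D_0$ is last.
If $e=1$, then $V$ flips, and $Q$ takes the remaining unit and then one unit from $N$, so $N$ is split and $Q$ is last.
In both cases the split item has ratio $1$, all items of larger ratio are full, and all items of smaller ratio are empty.
This proves (i) and (ii). Part (iii) can be read from the moves listed above.
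\end{proof}

\subsection{Enforcing the priorities}

Take $\delta=0$, so that an eligible item $k$ has $1\le|\rho_k-\rho_j|\le n$. Put
\[
\Lambda=4n^4\Gamma,\qquad \gamma=\Lambda^{-2},\qquad \varepsilon=\frac{\gamma^3}{100n^3\Gamma},\qquad R=3n\varepsilon .
\]
Let $h_i=\Lambda^{8\rk(i)+1}$ for $D_0$ and the $V$-items, and $h_i=\Lambda^{8\rk(i)}$ for the other items.

List the items by nondecreasing ratio, with $B_{K+1}$ first and with $C',C,D_0,D_1$ in this order. Then move all $V$-items to just after $D_1$.
Assign increasing numbers $\eta_i$ along this list, starting at $1$.
Consecutive numbers differ by $\gamma$ inside the blocks $\{C,D_0\}$ and $\{D_1,V_1,\dots,V_{K+1}\}$, and by $1$ elsewhere. Thus $\eta_i\in[1,n]$.
By Lemma~\ref{lem:machine}(iii), every move of an admissible run, between $j$ and $k$ say, satisfies
\begin{equation}\label{eqn:sign}
(\eta_k-\eta_j)(\rho_k-\rho_j)>0 .
\end{equation}

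Each item now gets two variables $\xi_i$ and $\xi_i'$. With the abbreviation $d_i=h_i(\xi_i-\xi_i')$, the problem is to
\begin{equation}\label{eqn:four}
\begin{aligned}
\maximize\quad & \textstyle\sum_i\rho_i\xi_i,\\
\st\quad & \textstyle\sum_i\xi_i=b,\quad \sum_id_i=0,\quad \sum_i\eta_id_i=\varepsilon,\quad \sum_i\eta_i^2d_i=\omega,\\
& 0\le\xi_i,\xi_i'\le w_i,\qquad 0\le\omega\le R .
\end{aligned}
\end{equation}
The simplex method is given the $2n+1$ variables $\xi_i/w_i$, $\xi_i'/w_i$ and $\omega/R$, all in $[0,1]$.
Edges that change $\omega$ will have both small slope and small improvement.
Controlling slopes by stretching one direction is an idea used in \cite{black}.

For all items $j$ and $k$, every edge direction satisfies
\begin{equation}\label{eqn:interp}
\sum_i(\eta_i-\eta_j)\Delta d_i=0,\qquad \Delta\omega=\sum_i(\eta_i-\eta_j)(\eta_i-\eta_k)\Delta d_i .
\end{equation}
If $d_i=0$ for $i\notin\{j,k\}$, the constraints give
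\begin{equation}\label{eqn:pair}
d_k=-d_j=\varepsilon/(\eta_k-\eta_j),\qquad \omega=\varepsilon(\eta_j+\eta_k)\in(0,R),
\end{equation}
and then $|\xi_i-\xi_i'|\le\varepsilon/\gamma<1/16$ for all $i$.

Consider a state $s$ of an admissible run, with split item $j$ and last item $l$.
Its \emph{resting vertex} has $\xi=s$ and $d_i=0$ for $i\notin\{j,l\}$.
By \eqref{eqn:sign}, either $l$ is full and $\eta_l>\eta_j$, or $l$ is empty and $\eta_l<\eta_j$. This also holds initially.
So \eqref{eqn:pair} places $\xi_l'$ strictly between its bounds.
Moreover, $s_j$ is at least $1/4$ away from its bounds.
Hence this is a nondegenerate vertex with basis $\{\xi_j,\xi_j',\xi_l',\omega\}$.

\begin{lem}\label{lem:rest}
At a resting vertex, the improving edges are those of the variables $\xi_k$ with $k$ eligible.
A $\Gamma$-greedy pivot selects an admissible item $k$, and $\xi_l'$ leaves the basis.
\end{lem}
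\begin{proof}
If some $\xi_i'$ enters, no $\xi$-variable changes and the gain is zero.
If $\xi_k$ enters, only $\xi_k$ and $\xi_j$ change among the $\xi$-variables. This proves the first assertion.

Let $k$ be eligible, so that $k\ne l$, and normalize $|\Delta\xi_k|=1$.
By \eqref{eqn:interp}, the gain per unit change of $\omega$ is
\[
\pi_k=\frac{|\rho_k-\rho_j|}{h_k\,|\eta_k-\eta_j|\,|\eta_k-\eta_l|}.
\]
Also $|\Delta\omega|/R\ge h_k\gamma^2/R$, while the other scaled components, of which there are at most four, are at most $8nh_k/\gamma$.
Thus the $\omega$-component is the largest, and every $\ell_p$-slope of the edge lies in $[R\pi_k/5,\,R\pi_k]$.
The improvement is at most $R\pi_k$, since $\omega$ stays in $[0,R]$.

Suppose that $k$ is admissible.
By \eqref{eqn:sign} and \eqref{eqn:pair}, $d_l$ vanishes after $\xi_k$ has moved by $\varepsilon/(h_k|\eta_k-\eta_j|)<1/16$.
There $\xi_l'$ reaches its bound, while $\xi_k,\xi_j,\xi_j',\omega$ are strictly between theirs.
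So the improvement is exactly $\varepsilon|\eta_k-\eta_l|\pi_k$.

It therefore suffices to show that an admissible $k$ and an eligible but inadmissible $i$ satisfy
\begin{equation}\label{eqn:gap}
\min\{1,|\eta_k-\eta_l|\}\,\pi_k\ge(\Lambda/n^3)\,\pi_i=4n\Gamma\pi_i .
\end{equation}
Let $r=\rk(k)$. If $\rk(i)>r$, then $\pi_k\ge n^{-2}\Lambda^{-8r-1}$ and $\pi_i\le n\gamma^{-2}\Lambda^{-8r-8}$. The minimum is at least $\gamma$, and \eqref{eqn:gap} follows.

Otherwise we are in one of the cases \eqref{eqn:ties}. Then $l$ lies in neither block, so $\eta_l$ is at distance at least $1$ from $\eta_k$ and $\eta_i$. Also $|\eta_i-\eta_j|\ge1$ in all four cases.
If $j$ is $A_0$ or $D_0$, then $\pi_k\ge n^{-2}\Lambda^{-8r}$ and $\pi_i\le n\Lambda^{-8r-1}$.
If $j$ is $C$ or $D_1$, then $k$ lies in the block of $j$, and $|\eta_k-\eta_j|\le n\gamma$.
In this case $\pi_k\ge n^{-2}\Lambda^{-8r+1}$ and $\pi_i\le n\Lambda^{-8r}$.
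Both cases give \eqref{eqn:gap}.
\end{proof}

\begin{lem}\label{lem:load}
After the pivot of Lemma~\ref{lem:rest}, the only $\Gamma$-greedy pivot is that of $\xi_k'$.
It ends at the resting vertex of the state obtained by the move with $k$.
\end{lem}
\begin{proof}
The basis is $\{\xi_j,\xi_j',\xi_k,\omega\}$.
Along the edge of $\xi_k'$, the variables $\xi_k,\xi_k'$ move together in one direction and $\xi_j,\xi_j'$ in the other, while $d$ and $\omega$ are constant.
By \eqref{eqn:sign} and \eqref{eqn:pair}, $\xi_k$ is ahead of $\xi_k'$ and $\xi_j$ is ahead of $\xi_j'$.
So the edge ends when $\xi_k$ or $\xi_j$ reaches a bound, which happens at the stated resting vertex.
The step is at least $1/4-1/16$, the gain per unit is at least $1$, and all capacities are at least $1/4$.
Hence the improvement and all slopes are at least $1/16$.

Every other edge belongs to $\xi_i$ or $\xi_i'$ with $i\notin\{j,k\}$.
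Per unit of the entering variable, \eqref{eqn:interp} gives $|\Delta\omega|\ge h_i\gamma^2$ and $|\Delta\xi_k|\le|\Delta d_k|\le nh_i/\gamma$.
The gain is at most $n(1+nh_i/\gamma)\le2n^2h_i/\gamma$.
So the improvement and all slopes are at most $2n^2R/\gamma^3=0.06/\Gamma<1/(16\Gamma)$.
\end{proof}

\begin{thm}\label{thm:four}
From a quantified Boolean formula and an integer $\Gamma\ge1$ in binary, one can compute in polynomial time an instance of \eqref{eqn:LP} with $m=4$ and $u=(1,\dots,1)$, a starting vertex, a vertex $x^*$ and an index $i^*$ with the following properties.
The number of variables is $12K+23$, where $K$ depends only on the formula.
Every run that takes $\Gamma$-greedy pivots until it reaches an optimum is nondegenerate and has at least $2^{K+1}$ pivots.
It visits $x^*$ if and only if the formula is true, and it ends with $x_{i^*}=1$ if and only if the formula is false.
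\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:qbf}, and start \eqref{eqn:four} at the resting vertex of the initial state. All numbers have polynomial encoding length.
By Lemmas~\ref{lem:rest} and \ref{lem:load}, each two consecutive pivots perform one move of an admissible run.
Let $x^*$ be the final resting vertex for $f_K(T)=1$, and let $i^*$ be the index of $\xi_{N_{K+1}}$.
The vertex $x^*$ is optimal, so a run can visit it only as its final vertex.
Lemma~\ref{lem:machine} completes the proof.
\end{proof}

\begin{cor}\label{cor:four}
Restrict \eqref{eqn:LP} to $m=4$ and $u=(1,\dots,1)$.
\begin{enumerate}[(i)]
\item Let $r$ be a fixed positive integer. Every rule whose pivots on instances with $n$ variables are $2^{n^r}$-greedy takes $2^{\Omega(n)}$ pivots in the worst case. Its path and output problems are PSPACE-hard.
\item For the Euclidean steepest-edge rule and the greatest-improvement rule, with ties broken by least index, both problems are PSPACE-complete.
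\end{enumerate}
\end{cor}
\begin{proof}
The number of variables in Theorem~\ref{thm:four} does not depend on $\Gamma$, so we may take $\Gamma=2^{n^r}$. Every $K\ge1$ is available in \eqref{eqn:f}.
The answers on these instances are the same for all runs, so (i) also makes sense for randomized rules.
For (ii), follow the run in polynomial space, using a counter to detect cycling.
\end{proof}

\section{Rank-one quadratic knapsack problems}\label{sec:qp}

Dantzig's rule can follow the priorities of section~\ref{sec:four} without any extra constraint. Compare this with Theorem~\ref{thm:one}.

\begin{thm}\label{thm:dantzig}
For Dantzig's rule with ties broken by least index, the path and output problems are PSPACE-complete on instances of \eqref{eqn:LP} with $m=1$, $a>0$ and general upper bounds.
\end{thm}
\begin{proof}
Use Table~\ref{tbl:machine} with $\delta=H^{-n-1}$, where $H=4n^2$.
Put $a_i=\zeta_iH^{-\rk(i)}$, $c_i=a_i\rho_i$ and $u_i=w_i/a_i$.
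Here $\zeta_i=1$ unless $i$ shares its rank. In that case $\zeta_i=1/(\rho_i-\lambda)$, with $\lambda=-3/2$ for $D_0,D_1$ and $\lambda=-\delta/2$ for $V_t,Q_t$.
Thus $1/n\le\zeta_i\le1$.

The rule maximizes $a_k|\rho_k-\rho_j|$ over the eligible items.
For a candidate of rank $r$ this value lies in $[H^{-r}/(2n),\,nH^{-r}]$. For an eligible item that is not a candidate it is at most $\delta$.
So a candidate of least rank is chosen.

In the cases \eqref{eqn:ties}, the value for either tied item $k$ is
\[
H^{-r}\left(1+\frac{\lambda-\rho_j}{\rho_k-\lambda}\right).
\]
The item of smaller ratio wins if $\rho_j<\lambda$, and the other one wins if $\rho_j>\lambda$. These are the prescribed choices.
Hence every run is admissible, and Lemmas~\ref{lem:qbf} and \ref{lem:machine} give hardness.
Membership follows as in Corollary~\ref{cor:four}.
\end{proof}

We now turn to the primal active-set method for convex quadratic programs, in its usual form for singular Hessians \cite{gmsw}.
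The method keeps some variables fixed at bounds. Together with the equations, they define an affine space.
If the current point minimizes the objective on this space, the method frees a variable whose multiplier has the wrong sign, or stops if there is none.
Otherwise it moves toward the minimizer or, if the objective is unbounded on the space, along a descent direction of zero curvature. A variable that blocks the step is fixed.

\emph{Dantzig pricing} frees the variable whose wrong-signed multiplier is largest in absolute value.
\emph{Steepest-edge pricing} first divides each such multiplier by the Euclidean length of the direction that would follow, normalized so that the freed variable moves by one unit.

The next lemma is a standard penalty argument. A related embedding of the simplex method into Wolfe's method is given in \cite{dmw}.

\begin{lem}\label{lem:penalty}
Write the equations of \eqref{eqn:LP} as $q^\top x=\beta$ and $A'x=b'$.
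There is a rational $\theta>0$, computable in polynomial time, with the following property.
Started at a suitable point, also computable in polynomial time, the active-set method for
\[
\min\left\{\tfrac12(q^\top x)^2-(\beta q+\theta c)^\top x\;:\;A'x=b',\ 0\le x\le u\right\}
\]
reproduces the pivots of the simplex method from a given nondegenerate vertex, for as long as the vertices remain nondegenerate.
This holds for Dantzig and for steepest-edge pricing, with the same tie-breaking in both methods.
\end{lem}
\begin{proof}
Let $x$ be a nondegenerate vertex with basis $B$, and let $\lambda_B$ be the dual multiplier of $q^\top x=\beta$.
Let $\hat x$ have the same basis and nonbasic values, with $\beta$ replaced by $\beta+\theta\lambda_B$.
The gradient at $\hat x$ is $\theta(\lambda_Bq-c)$.
So $\hat x$ is the minimizer when exactly the variables of $B$ are free. Its multipliers are, up to the sign convention, $\theta$ times the reduced costs at $x$.

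Freeing an improving variable creates exactly one descent direction of zero curvature, namely its simplex edge. Hence the two methods make the same choice.
If the next vertex $x'$ is nondegenerate, the ratio test at $x$ has a unique winner. For small $\theta$, the point $\hat x$ is feasible and the test at $\hat x$ has the same winner.
The free variables then form the next basis, the objective is strictly convex on the corresponding line, and an unblocked step leads to $\hat x'$.

By Cramer's rule, all inverse bases, dual multipliers and nonzero margins in these tests have polynomial encoding length. Thus one value $\theta=2^{-\mathrm{poly}}$ works at all vertices.
\end{proof}

\begin{cor}
Consider the primal active-set method with a prescribed starting point.
\begin{enumerate}[(i)]
\item With steepest-edge pricing, it can take $2^{\Omega(n)}$ iterations on problem \eqref{eqn:R1}.
\item With Dantzig pricing, its output problem is PSPACE-hard already for the bounded version $\min\{\frac12(q^\top x)^2-c^\top x:0\le x\le u\}$ with $q>0$.
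\end{enumerate}
\end{cor}
\begin{proof}
Apply Lemma~\ref{lem:penalty} to the runs in Theorems~\ref{thm:two} and \ref{thm:dantzig}.
\end{proof}

Both parts concern the variables as given. We do not claim them after the change of variables in \cite{monabbati} that makes $q$ the all-one vector.

\section{Conclusions}

We studied greedy pivoting on continuous knapsack problems with a fixed number of constraints.
Nondegenerate runs of the Euclidean steepest-edge rule have at most quadratic length with one constraint, and can have exponential length with two.
With four constraints, predicting any rule that approximately maximizes the slope or the improvement is PSPACE-hard.
The one- and two-constraint lower bounds carry over to the active-set method on rank-one quadratic problems.
Our instances have coefficients of exponentially different sizes, so they say nothing about typical data or floating-point solvers.
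We did not settle whether steepest edge is PSPACE-complete with two or three constraints, or whether greatest improvement is polynomial there.

\begin{thebibliography}{99}
\bibitem{apr} I. Adler, C. Papadimitriou, A. Rubinstein, On simplex pivoting rules and complexity theory, IPCO 2014; arXiv:1404.3320.
\bibitem{black} A.E. Black, Exponential lower bounds for many pivot rules for the simplex method, arXiv:2403.04886.
\bibitem{bs} A.E. Black, R. Steiner, Finding short paths on simple polytopes, arXiv:2603.05482.
\bibitem{brucker} P. Brucker, An $O(n)$ algorithm for quadratic knapsack problems, Oper. Res. Lett. 3 (1984) 163--166.
\bibitem{dantzig} G.B. Dantzig, Upper bounds, secondary constraints, and block triangularity in linear programming, Econometrica 23 (1955) 174--183.
\bibitem{dm} Y. Disser, N. Mosis, A unified worst case for classical simplex and policy iteration pivot rules, arXiv:2309.14034.
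\bibitem{dmw} Y. Disser, N. Mosis, Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680.
\bibitem{ds} Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, SODA 2015.
\bibitem{fs} J. Fearnley, R. Savani, The complexity of the simplex method, STOC 2015.
\bibitem{gmsw} P.E. Gill, W. Murray, M.A. Saunders, M.H. Wright, Inertia-controlling methods for general quadratic programming, SIAM Rev. 33 (1991) 1--36.
\bibitem{gs} D. Goldfarb, W.Y. Sit, Worst case behavior of the steepest edge simplex method, Discrete Appl. Math. 1 (1979) 277--285.
\bibitem{jeroslow} R.G. Jeroslow, The simplex algorithm with the pivot rule of maximizing criterion improvement, Discrete Math. 4 (1973) 367--377.
\bibitem{km} V. Klee, G.J. Minty, How good is the simplex algorithm?, in: Inequalities III, Academic Press, 1972, 159--175.
\bibitem{mt} N. Megiddo, A. Tamir, Linear time algorithms for some separable quadratic programming problems, Oper. Res. Lett. 13 (1993) 203--211.
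\bibitem{monabbati} S.E. Monabbati, A two-phase method for solving continuous rank-one quadratic knapsack problems, arXiv:2001.03766.
\bibitem{sharkey} T.C. Sharkey, H.E. Romeijn, J. Geunes, A class of nonlinear nonseparable continuous knapsack and multiple-choice knapsack problems, Math. Program. 126 (2011) 69--96.
\bibitem{sm} L.J. Stockmeyer, A.R. Meyer, Word problems requiring exponential time, STOC 1973.
\bibitem{travers} S. Travers, The complexity of membership problems for circuits over sets of integers, Theoret. Comput. Sci. 369 (2006) 211--229.
\bibitem{zemel} E. Zemel, An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems, Inform. Process. Lett. 18 (1984) 123--128.
\end{thebibliography}

\end{document}
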